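# Learning under drift of unknown speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning when the distribution of the examples moves along an unknown route at an unknown speed. The motion may pause, accelerate or jump, but it does not turn back. We show that this is almost as easy as drift at a constant speed. For a class of pseudo-dimension $d$ and a polynomial route of any fixed degree, the total excess error in $T$ steps is $O(\sqrt{T(d+\ln T)\ln(e+T/d)})$. For $\ln T\le d\le T$ this is optimal, in the worst case over classes, among learners that select hypotheses from the class. For routes of any finite smoothness we attain the constant-speed minimax rate up to logarithms.

## 1 Introduction

Most of the theory of learning from a changing distribution measures how much the distribution changes [Bar92, HL94, BL97, MM12, HY19, MU23]. If the total change during $T$ steps is bounded by a constant, then minimizing the error on a window of recent examples gives a total excess error, or *regret*, of order $d^{1/3}T^{2/3}$. Here $d$ is the dimension of the hypothesis class.

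Freund and Mansour [FM97] observed that one can do better if the drift keeps its direction. They let the distribution move along a line at a constant rate, and extrapolate the error of each hypothesis by giving negative weights to old examples. Summed over time, their bound is $O(\sqrt{dT\ln(T/d)})$. Their weights can be adapted to other schedules of motion along the line, provided that the learner knows the schedule.

This model thus makes one assumption about the *route* of the drift and another about its *speed*, and the first is often the easier to believe. Consider predicting the outcome of an infection while a new strain replaces an old one. The patients are drawn from a mixture of two fixed populations, and the share of the second only grows. But it may grow in bursts, and we are not told which strain a patient carries. In this paper we ask how much of the benefit of persistence remains when nothing is assumed about the speed.

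There is a reason to expect that little remains. The error of a hypothesis is now just a monotone function of time, and such a function can be estimated only to an average accuracy of order $T^{-1/3}$ (see, e.g., the construction in [KKM16]). An analysis that rests on estimating the current errors therefore cannot get below $T^{2/3}$.

We show that almost all of the benefit remains. For straight routes and $\ln T\le d\le T/2$ we obtain the same $O(\sqrt{dT\ln(T/d)})$, for every schedule and without knowing it. The same bound holds for polynomial routes of any fixed degree, and we prove a matching lower bound, including the logarithm. For routes with $\alpha$ derivatives we obtain $T(d/T)^{\alpha/(2\alpha+1)}$ up to logarithms, which cannot be improved even at constant speed. One algorithm achieves all of these bounds. It is essential that the drift not turn back: otherwise the regret can be of order $T^{2/3}$ even on a known line.

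The idea is that there are two kinds of estimation error. An error *off* the route is expensive, but the route can be learned from long stretches of the past. An error *along* the route cannot be avoided, but it matters only when it puts us on the wrong side of a point at which the best hypothesis changes. The drift passes each such point once.

Other work on higher-order trends [BW20, Kim26] assumes regularity as a function of time, which an arbitrary change of speed destroys. Brock and Nagler [BN26] show that the usual measures of drift can overstate its cost, under curvature conditions on the risk that we do not assume. The best bound that we know how to derive from earlier work for a straight route is about $T^{3/5}$, for finite classes. The minimal error is concave along a line, so $S$ hypotheses approximate it to within $O(S^{-2})$, and these can be tracked as in [HW98].

Several of our tools are borrowed. Decomposing a decision problem into thresholds goes back to Schervish [Sch89] and was used for online prediction in [KLST23]. The closest precedent for Section 4 is the result of Hu, Tian and Yang [HTY24] that batch isotonic regression is nearly optimal, at the square-root rate, for a whole family of losses. Our test for advancing along the route is Page's [Pag54]. We also use barycentric spanners [AK04] and updates triggered by the doubling of a determinant [APS11].

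Section 2 defines the model. Section 3 shows how to estimate the route, and Section 4 how to follow a route that is known. Section 5 combines the two into a learning algorithm. Section 6 gives lower bounds, and Section 7 lists open problems.

## 2 Preliminaries

The examples $(x_t,y_t)\in X\times[0,1]$, $1\le t\le T$, are drawn independently from distributions $\mathcal D_1,\dots,\mathcal D_T$, where $T\ge2$ is known. The class $\mathcal H$ consists of functions $X\to[0,1]$ and has pseudo-dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions, which hold for countable $\mathcal H$. Let
$$\ell_t(h)=|h(x_t)-y_t|,\qquad \epsilon_t(h)=\mathbb E\,\ell_t(h),\qquad \epsilon_t^*=\inf_{h\in\mathcal H}\epsilon_t(h).$$
We regard $\ell_t$ and $\epsilon_t$ as functions on $\mathcal H$, and write $\|\cdot\|$ for the supremum norm over $\mathcal H$. At time $t$ the learner selects $h_t\in\mathcal H$, possibly at random, using the earlier examples. Its regret is
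$$\mathrm{Reg}=\sum_{t=1}^T\big(\epsilon_t(h_t)-\epsilon_t^*\big).$$
We sum over time because no learner can do well immediately after a jump.

A *route of degree $k$* is a family $p=(p_h)_{h\in\mathcal H}$ of real polynomials of degree at most $k$ that is uniformly bounded on $[0,1]$. We always take $k\ge1$, and write $p(a)$ for the function $h\mapsto p_h(a)$.

The drift is *$(k,K,\gamma)$-persistent* if the time steps can be divided into at most $K$ intervals, called *pieces*, with the following property. For each piece there are a route $p$ of degree $k$, with $\|p(a)\|\le2$ on $[0,1]$, and a nondecreasing *schedule* $a_t\in[0,1]$, such that throughout the piece
$$\|\epsilon_t-p(a_t)\|\le\gamma .$$
The learner is not given the pieces, routes, schedules or parameters. For example, if $\mathcal D_t=(1-a_t)\mathcal D+a_t\mathcal D'$ with $a_t$ nondecreasing, then the drift is $(1,1,0)$-persistent.

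We use two standard facts. Throughout, $c$ and $C$ denote positive absolute constants.

**Lemma 1.** *For every time interval $I$ we have $\mathbb E\|\sum_{i\in I}(\ell_i-\epsilon_i)\|\le C\sqrt{d|I|}$. Moreover, there is a constant $c_0\ge1$ such that, for $\beta=c_0\sqrt{d+\ln T}$, with probability at least $1-1/T$,*
$$\Big\|\sum_{i\in I}(\ell_i-\epsilon_i)\Big\|\le\beta\sqrt{|I|}\quad\text{for all intervals } I. \tag{1}$$

The first statement is the chaining bound, which does not need identical distributions (see [HY19, Lemma 2]), with the contraction inequality used to pass from $h(x)$ to $|h(x)-y|$. The second follows by McDiarmid's inequality and a union bound over at most $T^2$ intervals.

**Lemma 2** (Hedge; [FS97], [CL06, Theorem 2.2]). *Given $M$ experts with losses in $[0,1]$, exponential weighting selects experts at random so that, on every sequence of $T$ loss vectors, its expected total loss exceeds that of the best expert by at most $\sqrt{(T/2)\ln M}$.*

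Put $G(m)=\beta\sqrt m+\gamma m$. This function is increasing, and $G(1)\ge1$. When (1) holds, every interval $I$ inside a piece satisfies
$$\Big\|\sum_{i\in I}\big(\ell_i-p(a_i)\big)\Big\|\le G(|I|). \tag{2}$$

## 3 Estimating the route

In this section we fix one piece, of length $n$, and assume that $k\le T$. We look for estimates of $p$ of the form
$$q_h(a)=\sum_{j=0}^k w_j(a)\sum_{i\in I_j}\ell_i(h), \tag{3}$$
where the $I_j$ are past time intervals, possibly empty, and the $w_j$ are polynomials. As in [FM97], the weights may be negative.

The right intervals and weights depend on the unknown schedule. We will show that they have a short description and seldom need to be replaced, so that the learner can afford to try them all. To this end, fix a $T^{-3}$-net $W_k$, in the supremum norm on $[0,1]$, of the polynomials of degree at most $k$ that are bounded by $2$. By the volume bound we can take $|W_k|\le(5T^3)^{k+1}$.

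Consider the following linear functionals on polynomials of degree at most $k$:
$$\Lambda_a(f)=\frac{f(a)}2,\qquad \Lambda_I(f)=\frac1{G(|I|)}\sum_{i\in I}f(a_i).$$
The *pool* at time $s$ consists of all $\Lambda_a$ with $a\in[0,1]$, and all $\Lambda_I$ for nonempty intervals $I$ of the piece that end before $s$. If (2) holds, we know the value of each member of the pool at $p_h$ to within $1$. For $\Lambda_a$ the estimate is $0$, and for $\Lambda_I$ it is $\sum_{i\in I}\ell_i(h)/G(|I|)$.

Choose members $\Lambda^0,\dots,\Lambda^k$ of the pool whose determinant, in fixed coordinates, has the largest absolute value $\Delta_s$. The pool is compact and spans the dual space, so the maximum exists and is positive. Let $f_0,\dots,f_k$ be the dual basis of polynomials. Replacing $\Lambda^j$ by a functional $\Lambda$ multiplies the determinant by $\Lambda(f_j)$. Taking $\Lambda=\Lambda_a$ shows that $|f_j|\le2$ on $[0,1]$.

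We have $p_h=\sum_j\Lambda^j(p_h)f_j$. Substituting the estimate of each $\Lambda^j(p_h)$ gives an expression of the form (3), whose weights are $f_j/G(|I_j|)$ or zero. Rounding the weights to $W_k$ changes its value by at most $(k+1)T\cdot T^{-3}\le2/T$. We obtain a route $q$ such that, if (2) holds,
$$\|q(a)-p(a)\|\le\sum_{j=0}^k|f_j(a)|+\frac2T\qquad\text{for all }a\in[0,1]. \tag{4}$$

**Theorem 3.** *The piece can be divided into at most $1+(k+1)\log_2(1+2\sqrt n/\beta)$ intervals, called epochs, with the following property. For each epoch $E$ there are intervals $I_0,\dots,I_k$ preceding $E$ and weights $w_0,\dots,w_k\in W_k$ such that, whenever (2) holds, the route (3) satisfies*
$$\sum_{t\in E}\|q(a_t)-p(a_t)\|\le14k^2G(|E|).$$

*Proof.* An epoch that starts at time $s$ uses the route constructed above. It ends at the first time $s'$ at which $|\Lambda_I(f_j)|>2$ for some $j$ and some interval $I\subseteq[s,s']$. If there is no such time, it ends with the piece.

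After each epoch but the last we have $\Delta_{s'+1}>2\Delta_s$. Every member of every pool is a convex combination of the $\Lambda_a$, multiplied by a positive factor of at most $1+2\sqrt n/\beta$. By multilinearity, $\Delta_s$ never exceeds its initial value by a factor of more than $(1+2\sqrt n/\beta)^{k+1}$. This bounds the number of epochs.

Fix an epoch $E=[s,s']$ and an index $j$. The polynomial $f_j$ has at most $k$ roots and the schedule is monotone. Hence $[s,s'-1]$ splits into at most $k+1$ intervals on each of which $f_j(a_t)$ does not change sign. On each such interval $I$,
$$\sum_{t\in I}|f_j(a_t)|=G(|I|)\,|\Lambda_I(f_j)|\le2G(|E|).$$
The step $s'$ adds at most $2$, so $\sum_{t\in E}|f_j(a_t)|\le(2k+4)G(|E|)$. Summing (4) over $E$ gives at most $((k+1)(2k+4)+2)\,G(|E|)\le14k^2G(|E|)$. ∎

## 4 Following a known route

We now suppose that a route $q$ of degree $k$ is given, and that only our position on it is unknown. All arbitrary choices in this section are made by a fixed convention, as a function of $q$.

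The polynomials $q_h$ form a bounded subset of a finite-dimensional space. So there is a finite $\mathcal H'\subseteq\mathcal H$ such that each $q_h$ is within $1/T$ on $[0,1]$ of some $q_{h'}$ with $h'\in\mathcal H'$. Restricting ourselves to $\mathcal H'$ costs at most $1$ in total. Let $h(a)$ minimize $q_h(a)$ over $\mathcal H'$, with ties broken by a fixed order, and let $\phi(a)=q_{h(a)}(a)$.

If all the $q_h$ with $h\in\mathcal H'$ are constant, we regard $[0,1]$ as a single arc and always select $h(0)$. Theorem 6 below is then immediate. Otherwise, we cut the route into arcs on each of which the error of one hypothesis can serve as a clock.

**Lemma 4.** *The interval $[0,1]$ can be cut into at most $2k^3$ closed intervals, called arcs, with the following property. For each arc $J$ there are a polynomial $g=\pm q_{h^\circ}$ with $h^\circ\in\mathcal H'$, continuous functions $\rho_h:J\to[-k,k]$ for $h\in\mathcal H'$, and a nondecreasing $\psi:J\to[-k,k]$, such that $g'>0$ in the interior of $J$, $q_h'=\rho_hg'$ on $J$, and*
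$$|\rho_h(a)-\rho_h(b)|\le\psi(a)-\psi(b)\qquad\text{for } b\le a \text{ in } J. \tag{5}$$

*Proof.* The derivatives $q_h'$, $h\in\mathcal H'$, span a space of dimension $r$, with $1\le r\le k$. Choose $g_1,\dots,g_r$ among these $q_h$ so that the determinant of their derivatives in this space has the largest absolute value. By Cramer's rule, $q_h'=\sum_ic_i(h)g_i'$ with $|c_i(h)|\le1$.

Cut $[0,1]$ at the roots of all the $g_i'$, and of $g_i'\pm g_j'$ and $g_i''g_j'-g_i'g_j''$ for $i<j$. By linear independence none of these polynomials is zero. Together they have at most $k(k-1)(2k-1)<2k^3$ roots.

In the interior of an arc, the same $|g_j'|$ is the largest throughout. Let $g=\pm g_j$, with the sign that makes $g'$ positive. Each ratio $\theta_i=g_i'/g'$ is monotone there and lies in $[-1,1]$, so it extends continuously to the arc. Take $\rho_h=\sum_ic_i(h)\theta_i$ and $\psi=\sum_i\pm\theta_i$, with the signs that make every term of $\psi$ nondecreasing. ∎

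The next lemma says that the cost of lagging behind the true position is controlled by the cost of a single threshold. The number of times that the best hypothesis changes plays no role.

**Lemma 5.** *For any finitely many pairs $b_t\le a_t$ of points of an arc $J$,*
$$\sum_t\big(q_{h(b_t)}(a_t)-\phi(a_t)\big)\le4k\,\sup_{v\in\mathbb R}\ \sum_{t:\,g(b_t)\le v}\big(g(a_t)-v\big)_+ .$$

*Proof.* Define $\kappa(a)=\psi(a)-\rho_{h(a)}(a)\in[-2k,2k]$. We claim that $\kappa$ is nondecreasing. Let $b<a$. The polynomial $q_{h(a)}-q_{h(b)}$ is nonnegative at $b$ and nonpositive at $a$. By the mean value theorem, $\rho_{h(a)}(u)\le\rho_{h(b)}(u)$ for some $u\in(b,a)$. Using (5) twice,
$$\rho_{h(a)}(a)\le\rho_{h(b)}(u)+\psi(a)-\psi(u)\le\rho_{h(b)}(b)+\psi(a)-\psi(b),$$
which is the claim.

The function $\phi$ is continuous and piecewise polynomial, with $\phi'(u)=\rho_{h(u)}(u)g'(u)$ at all but finitely many points. Therefore, by (5), for $b\le a$,
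$$q_{h(b)}(a)-\phi(a)=\int_b^a\big(\rho_{h(b)}(u)-\rho_{h(u)}(u)\big)g'(u)\,du\le\int_b^a\big(\kappa(u)-\kappa(b)\big)g'(u)\,du .$$
The last expression equals
$$\int_{-2k}^{2k}\int_b^a\mathbf 1[\kappa(b)\le\tau<\kappa(u)]\,g'(u)\,du\,d\tau .$$
Fix $\tau$. If $\kappa>\tau$ on all of $J$, the inner integral vanishes. Otherwise let $u_\tau=\sup\{u\in J:\kappa(u)\le\tau\}$ and $v_\tau=g(u_\tau)$. The indicator is nonzero only when $b\le u_\tau\le u$. So the inner integral is at most $\mathbf 1[g(b)\le v_\tau]\,(g(a)-v_\tau)_+$. Since $v_\tau$ does not depend on $a$ or $b$, we can sum over the pairs and then integrate over $\tau$. ∎

It remains to choose positions that are good for all thresholds at once. The *tracker* is given $q$, an arc $J$, a starting time $s$ and a tolerance $B\ge1$. It reads the clock through $Y_i=\pm\ell_i(h^\circ)$, with the same sign as in $g=\pm q_{h^\circ}$. At time $t\ge s$ it computes
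$$z_t=\max\Big\{-1-B,\ \max_{I\subseteq[s,t-1]}\frac{\sum_{i\in I}Y_i-B}{|I|}\Big\},$$
where $I$ ranges over nonempty intervals. It lets $b_t$ be the first point of $J$ with $g(b_t)\ge z_t$, or the right end of $J$ if there is none. It then selects $h_t=h(b_t)$.

**Theorem 6.** *Suppose that $a_s\le\dots\le a_{s'}$ lie in $J$, and that $\|\sum_{i\in I}(\ell_i-q(a_i))\|\le B$ for all intervals $I\subseteq[s,s']$. Then*
$$\sum_{t=s}^{s'}\Big(q_{h_t}(a_t)-\inf_{h\in\mathcal H}q_h(a_t)\Big)\le25kB .$$

*Proof.* We have $|\sum_{i\in I}(Y_i-g(a_i))|\le B$ for every interval $I\subseteq[s,s']$. In particular $|g(a_t)|\le1+B$. Since $g(a_i)$ is nondecreasing in $i$, every term in the definition of $z_t$ is at most $g(a_t)$. Hence $b_t\le a_t$ and $z_t\le g(b_t)$.

Fix $v$. The times that contribute to the sum on the right in Lemma 5 satisfy $z_t\le v<g(a_t)$. Both $z_t$ and $g(a_t)$ are nondecreasing, so the times satisfying this condition form an interval. If it is nonempty, let $t^*$ be its last element and $I$ the rest of it.

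From $z_{t^*}\le v$ we get $\sum_{i\in I}(Y_i-v)\le B$, and so $\sum_{i\in I}(g(a_i)-v)\le2B$. Also $g(a_{t^*})-v\le2+2B\le4B$. The supremum in Lemma 5 is therefore at most $6B$. This gives $24kB$, and passing from $\mathcal H'$ to $\mathcal H$ adds at most $1$. ∎

## 5 The learning algorithm

A *rule* of degree $k\le T$ consists of

- a starting time $s$,
- intervals $I_0,\dots,I_k\subseteq[1,s-1]$ and weights $w_0,\dots,w_k\in W_k$,
- an arc number between $1$ and $2k^3$, and an integer tolerance $1\le B\le30T^3$.

At time $s$ the rule forms the route (3). From then on it runs the tracker on the indicated arc, or on the last arc if the number is too large. There are at most $T^{Ck^2}$ rules of degree $k$, however large $\mathcal H$ is.

A *strategy* is a list of rules with starting times $1=s_1<s_2<\cdots$, each followed until the next one starts. Let $S_{k,m}$ be the set of strategies made of at most $m$ rules of degree $k$. Then $\ln|S_{k,m}|\le Cmk^2\ln T$.

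The algorithm runs a copy of Hedge on $S_{k,m}$ for every $1\le k,m\le T$, and combines these $T^2$ copies by one more copy of Hedge. It needs to know only $\mathcal H$ and $T$.

Let $h_t^\sigma$ be the selection of strategy $\sigma$, which depends only on the examples before time $t$, and let $\mathrm{Reg}(\sigma)$ be its regret. The terms $\ell_t(h_t^\sigma)-\epsilon_t(h_t^\sigma)$ are martingale differences, each with conditional range of length at most one. By Hoeffding's lemma, the expected maximum of their sum over $\sigma\in S_{k,m}$ is at most $\sqrt{(T/2)\ln|S_{k,m}|}$. For the algorithm itself, $\mathbb E\,\ell_t(h_t)=\mathbb E\,\epsilon_t(h_t)$. Applying Lemma 2 at both levels, we get for all $k,m\le T$
$$\mathbb E\,\mathrm{Reg}\le\mathbb E\min_{\sigma\in S_{k,m}}\mathrm{Reg}(\sigma)+\sqrt{2T\ln|S_{k,m}|}+\sqrt{T\ln T}. \tag{6}$$
The minimum is inside the expectation, so in the analysis we may choose the strategy after seeing the examples.

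### 5.1 Polynomial routes

**Theorem 7.** *For all $k$, $K$ and $\gamma$ such that the drift is $(k,K,\gamma)$-persistent, the algorithm satisfies*
$$\mathbb E\,\mathrm{Reg}\le Ck^4\left(\sqrt{KT\,(d+\ln T)\,\ln\Big(e+\frac T{Kd}\Big)}+\gamma T\right).$$

*Proof.* We may assume that $k\le T$ and $G(T)\le T$, since otherwise the bound exceeds $T$. Apply Theorem 3 to every piece. By concavity, and since $\beta\ge\sqrt d$, the total number $N$ of epochs satisfies
$$N\le K+K(k+1)\log_2\Big(1+2\sqrt{T/(Kd)}\Big)\le CkK\ln\Big(e+\frac T{Kd}\Big).$$

Suppose that (1) holds. Consider an epoch $E$ and its estimated route $q$. As the schedule is monotone, $E$ splits into at most $2k^3$ intervals $R$ during each of which $a_t$ stays in one arc of $q$. Put
$$\Xi_R=\sum_{t\in R}\|q(a_t)-p(a_t)\|,\qquad B_R=\lceil G(|R|)+\Xi_R\rceil .$$
By Theorem 3, $B_R\le2(G(|R|)+\Xi_R)\le30T^3$. So there is a rule that starts at the beginning of $R$ with this route, this arc and tolerance $B_R$. By (2), the hypothesis of Theorem 6 holds on $R$.

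Replacing $q(a_t)$ by $\epsilon_t$ changes the excess error of a hypothesis by at most $2\|q(a_t)-p(a_t)\|+2\gamma$. Hence the regret of the rule during $R$ is at most
$$25kB_R+2\Xi_R+2\gamma|R|\le52k\big(G(|R|)+\Xi_R\big).$$
By the Cauchy–Schwarz inequality, $\sum_RG(|R|)\le\sqrt{2k^3}\,G(|E|)\le 2k^2G(|E|)$. By Theorem 3, $\sum_R\Xi_R\le14k^2G(|E|)$. The regret during $E$ is thus at most $832k^3G(|E|)$.

Together these rules form a strategy $\sigma\in S_{k,m}$, where $m=\min\{T,2k^3N\}$, and
$$\mathrm{Reg}(\sigma)\le832k^3\big(\beta\sqrt{NT}+\gamma T\big).$$
The event that (1) fails contributes at most $1$ to the expected minimum in (6). The other two terms of (6) are at most $C\sqrt{k^5NT\ln T}$. Substituting the bound on $N$ completes the proof. ∎

### 5.2 Smooth routes

Let $\alpha>1$ and $k=\lceil\alpha\rceil-1$. We say that the drift *follows an $\alpha$-smooth route* if $\epsilon_t(h)=\mu_h(a_t)$ for a nondecreasing schedule $a_t\in[0,1]$ and functions $\mu_h:[0,1]\to[0,1]$ with
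$$|\mu_h^{(k)}(a)-\mu_h^{(k)}(b)|\le|a-b|^{\alpha-k}.$$

**Theorem 8.** *If the drift follows an $\alpha$-smooth route, then for every schedule the algorithm satisfies*
$$\mathbb E\,\mathrm{Reg}\le C_\alpha T\left(\frac{(d+\ln T)\ln T}{T}\right)^{\alpha/(2\alpha+1)} .$$

*Proof.* Cut $[0,1]$ into $K$ equal cells. The times spent in a cell form an interval. On a cell, each $\mu_h$ is within $K^{-\alpha}\le1$ of a Taylor polynomial of degree $k$, which is therefore bounded by $2$ there. After rescaling the cells, we see that the drift is $(k,K,K^{-\alpha})$-persistent.

Let $u=(d+\ln T)(\ln T)/T$. We may assume that $u\le1$. Theorem 7 gives the bound $C_\alpha T(\sqrt{Ku}+K^{-\alpha})$. Take $K=\lceil u^{-1/(2\alpha+1)}\rceil$. ∎

Because Theorem 7 is polynomial in $k$, it also gives square-root regret on analytic routes. For example, let $\mathcal D_t$ have density proportional to $e^{a_tF}$ with respect to a fixed distribution, where $F$ is an unknown function with $|F|\le1$. Each $\mu_h$ extends analytically to the strip $|\mathrm{Im}\,a|\le1$, where it is bounded by $1/\cos1$. By Bernstein's theorem on the approximation of analytic functions, we can take $k=O(\ln T)$, $K=1$ and $\gamma=1/T$. The regret is $O(\sqrt{dT}\ln^5T)$.

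## 6 Lower bounds

We start with the usual construction on a shattered set, as in [BL97]. It applies also to learners that make arbitrary predictions $\hat y_t\in[0,1]$ after seeing $x_t$. For them we replace $\epsilon_t(h_t)$ by $\mathbb E|y_t-\hat y_t|$.

Let $\mathcal H$ be a binary class that shatters $\xi_1,\dots,\xi_d$. Take $K$ consecutive blocks of $n\ge d$ steps, with $Kn\le T$, and independent uniform signs $s_{j,i}$. In block $j$, let $x_t$ be uniform on the shattered points, and let $y_t\in\{0,1\}$ have mean $(1+\lambda_ts_{j,i})/2$ given $x_t=\xi_i$. After the last block the distribution stays fixed.

**Lemma 9.** *If $0\le\lambda_t\le\frac14\sqrt{d/n}$, then every learner has expected regret at least $\frac14\sum_{t\le Kn}\lambda_t$, on average over the signs.*

*Proof.* The class contains an optimal predictor for each step, so no step has negative excess error. At a time $t$ in block $j$, predicting $\hat y$ on $\xi_i$ has excess error $\lambda_t|\hat y-(1+s_{j,i})/2|$. Fix all the other signs. The two laws of the past examples that correspond to $s_{j,i}=\pm1$ have relative entropy at most $3(n/d)\max_t\lambda_t^2\le3/16$. By Pinsker's inequality their total variation distance is less than $1/2$. Hence the mean of $|\hat y-(1+s_{j,i})/2|$ is at least $1/4$. ∎

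**Theorem 10.** *Let $\mathcal H$ be any binary class of VC dimension $d$, with $1\le d\le T$. Every learner has expected regret at least*

*(a) $c\sqrt{KdT}$ on some $(1,K,0)$-persistent drift, if $Kd\le T$;*

*(b) $c_\alpha T(d/T)^{\alpha/(2\alpha+1)}$ on some drift that follows an $\alpha$-smooth route with $a_t=t/T$;*

*(c) $cT^{2/3}$ on some drift that moves back and forth on a known line, along a path of length at most $1$ in total variation.*

*Proof.* In each case let $n=\lfloor T/K\rfloor$. For (a), take $\lambda_t=\frac14\sqrt{d/n}$.

For (b), take $K=\lfloor(T/d)^{1/(2\alpha+1)}\rfloor$ and $w=n/T$. Then $n\ge\max\{d,2\}$ and $1/(2K)\le w\le1/K$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals $1$ on $[1/4,3/4]$. In block $j$ let $\lambda_t=\eta w^\alpha\omega(a_t/w-j+1)$. For a small enough $\eta=\eta(\alpha)$ the route is $\alpha$-smooth. Lemma 9 also applies, because $w^{2\alpha}n/d\le2^{2\alpha+1}$. Finally, $\sum_t\lambda_t\ge\eta w^\alpha Kn/3$, which is of the required order.

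For (c), use a single shattered point, $K=\lfloor T^{1/3}\rfloor$ and $\lambda_t=1/(4\sqrt n)$. Since $n\ge K^2$, the length of the path is at most $1/4$ and the regret is at least $K^2/16$. ∎

At constant speed on a line, no logarithm is needed. Let $A$ be the average of the last $m=\lfloor(t-1)/2\rfloor$ loss functions, and $A'$ the average of the $m$ before them. Then $A+\frac{m+1}{2m}(A-A')$ is an unbiased estimate of $\epsilon_t$, and by Lemma 1 minimizing it gives regret $O(\sqrt{dT})$.

We now show that at variable speed the logarithm in Theorem 7 is necessary. The schedule accelerates geometrically, so that it keeps exposing differences that were too small to detect before. Geometrically growing scales are used to a similar end for linear bandits in [LWZ19].

**Theorem 11.** *Let $d\ge\max\{8,\ln T\}$ and $Kd\le T$. There is a binary class of at most $2^d$ hypotheses for which every learner that selects its hypotheses from the class has*
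$$\mathbb E\,\mathrm{Reg}\ge c\sqrt{KdT\ln\Big(e+\frac T{Kd}\Big)}$$
*on some $(1,K,0)$-persistent drift. This holds even if the learner is given the pieces and the schedules.*

*Proof.* Let $m=\lfloor T/K\rfloor$. If $m<256d$, use Theorem 10(a). Otherwise put
$$r=\lfloor\log_{256}(m/d)\rfloor,\qquad n=\lfloor m/r\rfloor,\qquad M=2^{\lfloor d/2\rfloor},\qquad\lambda^2=\frac{\ln M}{4n}.$$
Then $M\ge16$, and $rM\le2^d$ because $r\le d\le 2^{d/2}$. Also $\lambda^2\le rd/(4m)\le(r/4)256^{-r}$, so $\lambda4^r\le1$ and $\lambda r\le1/4$.

Let $X=\{-1,1\}^{r\times M}$, let the output always be $0$, and let the hypotheses be $h_{l,i}(x)=(1-x_{l,i})/2$. We describe one piece of length $m$. The $K$ pieces use independent copies of the construction, and any steps left over repeat the preceding distribution.

Draw $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,M\}$. For $a\in[0,1]$, let $P(a)$ have density $1+a\sum_l4^{-l}x_{l,i_l}\ge2/3$ with respect to the uniform distribution. Let $Q_0$ and $Q_1$ be the product distributions in which $x_{l,i}$ has mean $-2\lambda l$ and $-2\lambda l-2\cdot4^{-l}$, respectively. The route is the straight line
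$$\mathcal D(a)=\tfrac12P(a)+\tfrac12\big((1-a)Q_0+aQ_1\big).$$
The piece has $r$ phases of $n$ steps, and $a_t=\lambda4^j$ in phase $j$. In that phase the error of $h_{l,i}$ is
$$\frac12+\frac\lambda4\Big(2l+4^{j-l}\big(2-\mathbf 1[i=i_l]\big)\Big).$$
The expression in the large parentheses equals $2j+1$ for $(l,i)=(j,i_j)$. It is at least $2j+2$ for every other hypothesis, since $4^u\ge2u+2$ for $u\ge1$. So the learner pays at least $\lambda/4$ at each step of phase $j$ at which it fails to name $i_j$.

Fix all the hidden indices except $i_j$. Let $\mathcal D^0(a)$ be obtained by deleting the term $l=j$ from the density of $P(a)$. It does not depend on $i_j$, and its density is at least $1/3$. Thus the relative entropy of $\mathcal D(a)$ from $\mathcal D^0(a)$ is at most their $\chi^2$ divergence, which is at most $\frac34a^216^{-j}$. It follows that the mutual information between $i_j$ and all the examples up to the end of phase $j$ is at most
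$$\frac34n\lambda^2\sum_{j'\le j}16^{j'-j}\le n\lambda^2=\frac{\ln M}4 .$$
By Fano's inequality, at each step of the phase the learner names $i_j$ with probability at most $\frac14+\frac{\ln2}{\ln M}\le\frac12$. The total expected regret is therefore at least $Krn\lambda/8\ge c\sqrt{KdTr}$, and $r\ge c\ln(e+T/(Kd))$. ∎

## 7 Summary and open problems

We have shown that, up to logarithms, the benefit of persistent drift comes from the shape of the route and from the fact that the drift does not turn back. For every fixed degree and $\max\{8,\ln T\}\le d\le T/K$, Theorems 7 and 11 determine the minimax regret under $(k,K,0)$-persistent drift, for the worst class of dimension $d$:
$$\Theta\Big(\sqrt{KdT\ln\big(e+T/(Kd)\big)}\Big).$$
Being told the schedule improves this worst case by at most a constant factor.

Several questions remain. We made no attempt to optimize the factor $k^4$, and we do not know whether Theorem 8 holds without logarithms. The exact rate for $d<\ln T$ is open. Theorem 11 concerns one class, and learners that select from it. We do not know which classes force the logarithm, or whether a learner that makes arbitrary predictions can avoid it. Finally, our algorithm is not practical. It would be useful to obtain the same guarantees with a few weighted error minimizations per step.
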